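# Storage limits for estimating variance components in large crossed random effects models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Owen estimate the variance components of a crossed data set, with $N$ observations in $R$ rows and $C$ columns, in $O(R+C)$ storage. We ask what accuracy is possible with $S$ bits and $p$ passes. For Gaussian data we prove lower bounds for every observation pattern and every order of the records. They hold even for algorithms that have unlimited time and know the row and column labels in advance.

For such algorithms, once $S$ exceeds a constant times $\log N$, the bounds determine the minimax risk of every file in two settings. They are sharp up to constants for one factor with bounded variances. They are sharp up to a factor $\log N$ for the error variance with two factors whose effects may be large. With bounded variances, equal row sizes, equal column sizes and $C\le R\le N/8$, most panel orders have risk of order $1/N+R/(pSN)$ for the error variance and $1/R+R/(pSN)$ for the row variance. We also give a one-pass moment algorithm with adjustable, sublinear storage that needs neither normality nor advance knowledge of the labels.

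## 1 Introduction

Large crossed data sets are often kept as log files, with one record for each observed pair such as a customer and a product. Gao and Owen (2016) showed that the method of moments suits these files. One pass, with a few running totals for each row and column, gives unbiased estimates of the variance components. When the levels are cookies or query strings, even one total per level is a substantial cost. This paper studies how much of that storage is needed.

We use their model.

**Model 1.** Two-factor crossed random effects:
$$Y_{ij}=\mu+a_i+b_j+e_{ij},$$
where $a_i\sim(0,\sigma_A^2)$, $b_j\sim(0,\sigma_B^2)$ and $e_{ij}\sim(0,\sigma_E^2)$ are independent, with fourth moments at most $\mu_4$.

The first task is a lower bound. Suppose that we raise $\sigma_E^2$ and lower $\sigma_A^2$ by the same amount. For Gaussian data, a stretch of the file with no repeated row keeps the same distribution. Evidence for the change must therefore be carried from one stretch to another. We show that each boundary between stretches yields only $O(pS)$ units of Fisher information, however much the algorithm has already learned. Choosing the best boundaries gives a bound on the effective sample size of any given file.

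The second task is to attain these bounds. For regular patterns in the panel orders of Section 5, the answer differs between components. With a bounded number of passes, estimating $\sigma_E^2$ at rate $1/N$ requires order $R+C$ bits. There the storage of Gao and Owen cannot be reduced by more than the word length. Estimating $\sigma_A^2$ at its best rate $1/R$ takes only $O(R^2/N+\log N)$ bits.

Section 2 defines the algorithms and two effective sample sizes. Section 3 gives the bounds for arbitrary files. Section 4 presents the moment algorithm, and Section 5 treats regular patterns. Section 6 lists what remains open. The proofs are in an appendix, Section 7. We close this section with the related literature.

Later work on scalable crossed models, including Gao and Owen (2020), Papaspiliopoulos et al. (2020) and Ghosh et al. (2022), keeps at least one number per level. We know of no earlier storage lower bound for Model 1.

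The closest tool is due to Hadar et al. (2019). They show that two parties exchanging $s$ bits estimate a correlation with mean squared error at least of order $1/s$. Our Lemma 7.1 is a second-order form of their inequality, with a short direct proof. We also borrow their use of common randomness to reduce a nonzero correlation to zero.

The closest streaming result is by Lyu and Huang (2026). They consider one pass over binary responses whose indices are drawn independently and uniformly from $R$ values. Revealing the latent effects to the final estimator, as we do, they bound the Fisher information by $O(S(1+N/R))$. That has the form of our panel bound with $p=1$. Our bounds cover every fixed file and any number of passes, but they do not imply theirs. Related tradeoffs for independent samples appear in Crouch et al. (2016), Diakonikolas et al. (2019) and, for several passes, Li and Lyu (2025).

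The algorithm of Section 4 combines successive differences (von Neumann et al., 1941) with the device of sampling a record and watching for its label to recur (Alon et al., 1999).

## 2 Notation and assumptions

A *file* is an ordered list of $N\ge2$ distinct cells. Record $u$ has row $i(u)$, column $j(u)$ and response $Y_u$. Row $i$ has $N_{i\bullet}$ records and column $j$ has $N_{\bullet j}$. The file is chosen independently of the effects. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $c_0$ is a sufficiently large absolute constant.

**Definition 2.1.** A $(p,S)$ *algorithm*, for integers $p,S\ge1$, has a state in $\{0,1\}^S$ with a fixed initial value. It reads $Y_1,\dots,Y_N$ in order, $p$ times. Each new state is a measurable function of the old state, the current response and a random seed $\omega$ independent of the data. This function may depend on the pass, the position and the whole list of cells. The estimate is a function of $\omega$ and the final state $M$.

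The labels, the seed and the running time are all free. Lower bounds for this class therefore also apply to programs that must pay for them.

Except in Section 4, the effects are Gaussian. We use three parameter sets.

- $\Theta$ has $|\mu|\le1$ and $\sigma_A^2,\sigma_B^2,\sigma_E^2\in[1,3]$.
- $\Theta_0$ is the same except that $\sigma_B^2=0$, so there is one factor.
- $\Theta_*$ is the same as $\Theta$ except that $\sigma_A^2,\sigma_B^2\in[1,N^4]$.

Let $\mathcal R_A(\Theta)$ be the infimum over $(p,S)$ algorithms of $\sup_\Theta\mathbb E(\hat\sigma_A^2-\sigma_A^2)^2$. Define $\mathcal R_E$, and the risks on the other sets, in the same way.

A *block* is a set of consecutive records. For a block $B$, let $\mathrm{rep}(B)$ be its number of records minus its number of distinct rows. Let $\mathrm{df}(B)$ be its number of records minus the rank of its matrix of row and column indicators. These are the residual degrees of freedom of one-way and two-way fits to $B$. For integers $m\ge1$, put
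$$H(m)=\min\Big\{m(K-1)+\sum_{k=1}^K\mathrm{rep}(B_k)\Big\},\qquad D(m)=\min\Big\{m(K-1)+\sum_{k=1}^K\mathrm{df}(B_k)\Big\}.$$
The minima are over all $K$ and all partitions of the file into blocks $B_1,\dots,B_K$. Each cut costs $m$.

Clearly $D(m)\le H(m)\le N-R$, and
$$H(m')\ge(m'/m)H(m)\quad\text{for }m'\le m.\tag{1}$$

The *greedy partition at level* $m$ closes each block as soon as its value of $\mathrm{rep}$ reaches $m$. Every block but the last has $\mathrm{rep}$ exactly $m$. This partition therefore has $m(K-1)\le\sum_k\mathrm{rep}(B_k)$, and so
$$\sum_k\mathrm{rep}(B_k)\ge H(m)/2.\tag{2}$$
Both (1) and (2) also hold for $D$, with $\mathrm{df}$ in place of $\mathrm{rep}$.

## 3 Bounds for arbitrary files

### 3.1 Bounded variance components

**Theorem 3.1.** For every file and all $p,S$, on both $\Theta$ and $\Theta_0$,
$$\min(\mathcal R_A,\mathcal R_E)\ge\frac1{11H(pS)+50}\quad\text{and}\quad\mathcal R_A\ge\frac1{R+40}.$$

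*Proof.* See Section 7.3. ∎

Exchanging rows and columns gives the corresponding bounds for $\sigma_B^2$ and $\sigma_E^2$ on $\Theta$. Three special cases show how the theorem applies.

**Special case: sorted files.** If the file is sorted by column, we cut between columns and get $H(m)\le m(C-1)$.

**Special case: panel orders.** In a *panel order*, the first records of all rows come before all second records, the second records come before all third records, and so on. Every pattern has such an order. Cutting between these rounds gives
$$H(m)\le m\big(\max_iN_{i\bullet}-1\big).\tag{3}$$

**Special case: random order.** Shuffle any pattern uniformly and cut it into $K$ blocks whose sizes differ by at most one. Two given records share a block with probability at most $1/K$. Hence $\mathbb E H(m)\le m(K-1)+\sum_iN_{i\bullet}^2/(2K)$. Taking $K=\lceil(\sum_iN_{i\bullet}^2/(2m))^{1/2}\rceil$ gives
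$$\mathbb E H(m)\le\Big(2m\sum_iN_{i\bullet}^2\Big)^{1/2}.$$
By Jensen's inequality, an average risk of $O(1/N)$ for $\sigma_E^2$ requires $pS$ to be at least of order $N^2/\sum_iN_{i\bullet}^2$. This is the effective number of rows.

### 3.2 Sharpness for every file

With one factor, Theorem 3.1 is the whole answer.

**Theorem 3.2.** For every file, every $p$ and every $S\ge c_0\log N$,
$$\mathcal R_E(\Theta_0)\asymp\frac1{1+H(pS)}\quad\text{and}\quad\mathcal R_A(\Theta_0)\asymp\frac1R+\frac1{1+H(pS)}.$$

*Proof.* See Section 7.5. ∎

With two factors, we may want an estimate of $\sigma_E^2$ that stays accurate when the row and column effects are large. Then $D(pS)$ takes the place of the usual residual degrees of freedom.

**Theorem 3.3.** For every file, every $p$ and every $S\ge c_0\log N$,
$$\frac1{11D(pS)+50}\le\mathcal R_E(\Theta_*)\lesssim\frac{\log N}{1+D(pS)}.$$
The lower bound holds for all $S\ge1$.

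*Proof.* See Sections 7.3 and 7.5. ∎

The upper bound comes from pooling the residual sums of squares of consecutive blocks. On $\Theta_*$, no algorithm improves on that moment estimate by more than order $\log N$, whatever the file.

The order of the records matters. Take a complete $n\times n$ table with $n$ even, one pass, and $S=\lceil c_0\log N\rceil$. If the file lists one $2\times2$ tile at a time, then each tile contains a cut or contributes its own residual contrast. So $D(S)\ge N/4$, and the risk is $O(\log N/N)$. If the same table is sorted by column, the risk is at least of order $1/(\sqrt N\log N)$.

## 4 Moment estimates in sublinear storage

Here we assume only Model 1. The algorithm sees the labels as they arrive, and it stores labels and real numbers as Gao and Owen's does.

Let $u^{\to}$ be the next record in the row of $u$, and let $u^{\downarrow}$ be the next record in its column. The *probe* started at $u$ collects $u,u^{\to},u^{\downarrow},u^{\to\downarrow}$ and $u^{\downarrow\to}$. Let $\mathcal U$ be the set of $u$ for which all of these exist. For $u\in\mathcal U$, define
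$$\begin{aligned}
Q^A_u&=(Y_u-Y_{u^{\downarrow}})(Y_{u^{\to}}-Y_{u^{\to\downarrow}})\big/\big(1+1\{i(u^{\downarrow})=i(u^{\to\downarrow})\}\big),\\
Q^B_u&=(Y_u-Y_{u^{\to}})(Y_{u^{\downarrow}}-Y_{u^{\downarrow\to}})\big/\big(1+1\{j(u^{\to})=j(u^{\downarrow\to})\}\big),\\
Q^E_u&=(Y_u-Y_{u^{\downarrow}})(Y_u-Y_{u^{\to}}).
\end{aligned}$$

The algorithm starts a probe at each record independently with probability $q\in(0,1]$. When a probe is complete, its three values are added to running totals and it is discarded. The estimates $\hat\sigma_A^2,\hat\sigma_B^2,\hat\sigma_E^2$ are the three averages.

Call $(i(u^{\downarrow}),j(u^{\to}))$ the *corner* of $u$. Let $\gamma_{ij}$ count the $u\in\mathcal U$ with corner $(i,j)$, and put $\Gamma=\sum_{ij}\gamma_{ij}^2$.

**Theorem 4.1.** Take any file with $N\ge4(R+C)$. The algorithm uses one pass and $O(N)$ arithmetic and hash table operations. The expected number of open probes at any time is at most $2q(R+C)$. With probability at least $1-N^{-2}$, the number never exceeds $12q(R+C)+3\log_2N$.

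Some probe is completed with probability at least $1-e^{-qN/2}$. Given that event, all three estimates are unbiased, and
$$\mathrm{Var}(\hat\sigma_A^2)\lesssim\mu_4\Big(\frac{\sum_iN_{i\bullet}^2}{N^2}+\frac1{qN}\Big),\qquad \mathrm{Var}(\hat\sigma_E^2)\lesssim\mu_4\Big(\frac{\Gamma}{N^2}+\frac1{qN}\Big).$$
The bound for $\hat\sigma_B^2$ is the first one with $\sum_jN_{\bullet j}^2$ in place of $\sum_iN_{i\bullet}^2$.

*Proof.* See Section 7.4. ∎

The term $\sum_iN_{i\bullet}^2/N^2$ is the order of variance that Gao and Owen report for $\hat\sigma_A^2$ with full storage. In their Netflix example, $N\approx10^8$, and this term is about $5.6\times10^{-4}$ for movies and $6.4\times10^{-6}$ for customers. With $q=0.002$, the term $1/(qN)$ is smaller than both. Fewer than 2,000 probes are then open on average, although there are nearly 500,000 levels. This comparison ignores the constants in the variance bounds.

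## 5 Regular patterns

For regular patterns the lower bounds and the probe estimates meet, with no logarithmic gap.

**Theorem 5.1.** Suppose that every row has $N/R$ records, every column has $N/C$ records, and $C\le R\le N/8$. Let $S\ge c_0\log N$. In every panel order,
$$\mathcal R_A(\Theta)\asymp\frac1R+\frac R{pSN},$$
and the upper bound holds in every order. In at least 90 percent of the panel orders,
$$\mathcal R_E(\Theta)\asymp\frac1N+\frac R{pSN},$$
and the lower bound holds in all of them.

*Proof.* See Section 7.6. ∎

On these files, passes and storage matter only through their product. The error variance reaches its best rate when $pS$ is of order $R$. The row variance reaches its best rate when $pS$ is of order $R^2/N$, which is smaller by a factor of the row size.

## 6 Conclusion

Limited storage replaces the residual degrees of freedom by a smaller count that depends on the order of the file. That count bounds the accuracy of every algorithm, and moment estimates attain it in the settings of Theorems 3.2, 3.3 and 5.1, up to the factors stated there.

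We have not found the risk of every file for two factors with bounded variances. We also do not know whether the logarithm in Theorem 3.3 is needed. Finally, the sharp upper bounds use the free labels and seed of Definition 2.1. The algorithm of Section 4 does without them, but it spends a few words on each probe instead of a few bits.

## 7 Appendix

### 7.1 Two independent vectors

**Lemma 7.1.** Let $X,X'$ be independent $\mathcal N(0,I_n)$ vectors. Suppose that $\Pi$ takes at most $2^s$ values and that $X,X'$ are independent given $\Pi$. If $\Lambda$ is diagonal with entries in $[-\lambda,\lambda]$, then
$$\mathbb E\big[(X^{\mathsf T}\Lambda\,\mathbb E(X'\mid\Pi))^2\big]\le2\lambda^2s\ln2.$$

*Proof.* The left side is convex in $\Lambda$, and sign changes in the coordinates of $X$ preserve the hypotheses. So it is enough to treat $\Lambda=I$ and $\lambda=1$.

Let $\Sigma,\Sigma'$ be the covariance matrices of $X,X'$ given $\Pi$, and let $\bar X'=\mathbb E(X'\mid\Pi)$. The conditional densities are bounded by multiples of the Gaussian density, so $\Sigma$ and $\Sigma'$ are finite and positive definite. A Gaussian has the largest entropy for a given covariance. The mutual information therefore satisfies
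$$2s\ln2\ge2I(\Pi;X,X')\ge-\mathbb E\ln\det(\Sigma\Sigma')\ge n-\mathbb E\,\mathrm{tr}(\Sigma\Sigma').$$
The last step applies $-\ln z\ge1-z$ to the eigenvalues of $\Sigma\Sigma'$, which are positive.

By conditional independence and $\mathbb E(XX^{\mathsf T}\mid\Pi)\succeq\Sigma$,
$$n=\mathbb E(X^{\mathsf T}X')^2=\mathbb E\,\mathrm{tr}\big\{\mathbb E(XX^{\mathsf T}\mid\Pi)(\Sigma'+\bar X'\bar X'^{\mathsf T})\big\}\ge\mathbb E\,\mathrm{tr}(\Sigma\Sigma')+\mathbb E(X^{\mathsf T}\bar X')^2.$$
Combining the two displays proves the lemma. ∎

### 7.2 Information carried across cuts

Let $Y=\nu+\sigma(Lg+\varepsilon)$. Here $\nu$ is a fixed vector, $L$ is a fixed matrix, $\sigma>0$, and $g,\varepsilon$ are independent standard Gaussian vectors. Partition the file into $K$ blocks, and write $Y_{(k)},L_{(k)},\varepsilon_{(k)}$ for the parts belonging to block $k$.

From a singular value decomposition of each $L_{(k)}$, select any set of triples $(\tau,x,v)$ with $L_{(k)}v=\tau x$ and $\tau\ge1$. For each selected triple put
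$$G=v^{\mathsf T}g,\qquad\eta=x^{\mathsf T}\varepsilon_{(k)},\qquad h=\eta^2-1-\eta G/\tau.$$
Let $\Psi_k$ be the sum of the $h$ in block $k$, and let $\Psi=\sum_k\Psi_k$.

**Lemma 7.2.** For any $(p,S)$ algorithm with its seed fixed,
$$\mathbb E\big[\mathbb E(\Psi\mid M)^2\big]\le36\,pS(K-1).$$

*Proof.* **Separating the blocks.** Let $\Pi$ list the states on entering and leaving every block in every pass. It determines $M$. Let $\Pi_k$ list those for block $k$, so that $\Pi_k$ takes at most $2^{2pS}$ values.

Let $F_k(\pi_k)$ be the set of values of $Y_{(k)}$ that take each entering state in $\pi_k$ to the corresponding leaving state. By induction along the run, every attainable list $\pi$ satisfies
$$\{\Pi=\pi\}=\bigcap_k\{Y_{(k)}\in F_k(\pi_k)\}.\tag{4}$$
This is the usual rectangle property of communication protocols.

The blocks are independent given $g$. By (4) they remain independent given $(g,\Pi)$, and the conditional law of block $k$ depends only on $(g,\Pi_k)$. Since $\mathbb E(\Psi_k\mid g)=0$, we have
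$$\mathbb E\Psi^2=\sum_k\mathbb E\Psi_k^2,\qquad\mathrm{Var}(\Psi\mid g,\Pi)=\sum_k\mathrm{Var}(\Psi_k\mid g,\Pi_k).$$
Subtracting the expectation of the second identity from the first gives
$$\mathbb E\big[\mathbb E(\Psi\mid M)^2\big]\le\mathbb E\big[\mathbb E(\Psi\mid g,\Pi)^2\big]=\sum_k\mathbb E\big[\mathbb E(\Psi_k\mid g,\Pi_k)^2\big].\tag{5}$$
Also, summing (4) over the lists that agree with $\pi_k$ and integrating out the other blocks gives
$$\Pr(\Pi_k=\pi_k\mid g,Y_{(k)})=\alpha_{\pi_k}(g)\,1\{Y_{(k)}\in F_k(\pi_k)\}\tag{6}$$
for some functions $\alpha_{\pi_k}$.

**Representing one block.** Fix $k$. For each selected triple put
$$\rho=\tau/\sqrt{1+\tau^2},\qquad T=\rho G+\sqrt{1-\rho^2}\,\eta.$$
Let $W$ consist of the parts of $g$ and $\varepsilon_{(k)}$ orthogonal to the selected singular vectors. Then $W$ and the pairs $(G,T)$ are mutually independent. The vector $g$ is a function of $W$ and the $G$'s, while $Y_{(k)}$ is a function of $W$ and the $T$'s.

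We may generate each pair from independent standard normals $\xi,X,X'$ as
$$G=\sqrt\rho\,\xi+\sqrt{1-\rho}\,X,\qquad T=\sqrt\rho\,\xi+\sqrt{1-\rho}\,X',$$
and then draw $\Pi_k$ from (6). This preserves the law of $(g,\varepsilon_{(k)},\Pi_k)$. The regressions of $X$ and $X'$ on $(G,\eta)$ are
$$\hat X=\sqrt{1-\rho}\,G-\frac{\rho\,\eta}{\sqrt{1+\rho}},\qquad\hat X'=\frac{\eta}{\sqrt{1+\rho}}.$$
Since $\mathbb E(XX')=0$,
$$\mathbb E(XX'\mid G,\eta)=\hat X\hat X'-\mathbb E(\hat X\hat X')=-\frac{\rho}{1+\rho}\,h.$$
Now let $\xi,X,X',T$ denote vectors over the selected triples. Let $\Lambda$ be diagonal with entries $1+1/\rho\le1+\sqrt2$. Then
$$\Psi_k=-\mathbb E(X^{\mathsf T}\Lambda X'\mid g,\varepsilon_{(k)},\Pi_k).\tag{7}$$

**Applying Lemma 7.1.** If $K=1$, then $M$ is a function of $(W,T)$. The vector $X$ is centered and independent of $(W,T,X')$, so (7) gives $\mathbb E(\Psi\mid M)=0$.

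Otherwise, condition on $(W,\xi)$. The right side of (6) becomes a function of $X$ times a function of $X'$. Hence $X$ and $X'$ remain independent given $\Pi_k$. Because $g$ is a function of $(W,\xi,X)$, equation (7), Jensen's inequality and Lemma 7.1 give
$$\mathbb E\big[\mathbb E(\Psi_k\mid g,\Pi_k)^2\big]\le\mathbb E\big[(X^{\mathsf T}\Lambda\,\mathbb E(X'\mid W,\xi,\Pi_k))^2\big]\le4(1+\sqrt2)^2pS\ln2\le18pS.$$
Insert this in (5) and use $K\le2(K-1)$. ∎

### 7.3 The lower bounds

We use smooth Gaussian families indexed by $t\in[1,2]$. With the seed fixed, each nonzero probability $\Pr_t(M=z)$ is smooth and positive in $t$. The Fisher information in $M$ is
$$J(t)=\mathbb E\big[\mathbb E(\dot\ell\mid M)^2\big],$$
where $\dot\ell$ is the score of the responses together with the latent variables.

We apply the van Trees inequality (Gill and Levit, 1995) with prior density $2\sin^2(\pi t)$. It says that every function $\hat t$ of $M$ has Bayes risk
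$$\mathbb E(\hat t-t)^2\ge\frac1{\sup_tJ(t)+4\pi^2}.\tag{8}$$
Our bounds on $J$ are uniform in the variables held fixed, whose laws do not involve $t$. We can therefore average (8) over those variables.

**Proof of Theorem 3.1.** Take $\sigma_E^2=t$ and $\sigma_A^2=4-t$, and hold $\mu$ and $\sigma_B^2$ fixed. An estimate of either varying component gives an estimate of $t$ with the same error. Condition on the column effects and absorb them into $\nu$.

Put $g=a/\sigma_A$, $\varepsilon=e/\sigma_E$ and $\tau=\sigma_A/\sigma_E\ge1$. Given $g$, the response $Y_u$ has mean $\nu_u+\sqrt{4-t}\,g_{i(u)}$ and variance $t$. The score of $(g,Y)$ is therefore
$$\dot\ell=\frac1{2t}\sum_u\big(\varepsilon_u^2-1-\varepsilon_ug_{i(u)}/\tau\big).$$

Use a partition that attains $H(pS)$. A record whose row appears only once in its block gives a singular triple with value $\tau$ and coordinate vectors. Select these triples. Their terms in the sum make up $\Psi$.

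At most $2\sum_k\mathrm{rep}(B_k)$ terms remain. They are uncorrelated, and each has second moment $2+\tau^{-2}\le3$. Lemma 7.2, the triangle inequality and Cauchy–Schwarz give
$$J(t)\le\frac14\bigg(\sqrt{36pS(K-1)}+\sqrt{6\sum\nolimits_k\mathrm{rep}(B_k)}\bigg)^2\le11H(pS).$$
The first bound follows from (8).

For the second bound, vary only $\sigma_A^2=t$. The pair $(a,Y)$ has information $R/(2t^2)\le R$, and (8) applies again. ∎

**Lower bound in Theorem 3.3.** Take $\sigma_A^2=\sigma_B^2=N^4$, $\sigma_E^2=t$ and $g=(a,b)/N^2$. Then $L=N^2t^{-1/2}A$, where $A$ is the matrix of row and column indicators. The score of $(g,Y)$ is $\dot\ell=(\|\varepsilon\|^2-N)/(2t)$. Use a partition that attains $D(pS)$.

After a sign change in the column coordinates, $A_{(k)}^{\mathsf T}A_{(k)}$ is the Laplacian of the bipartite graph whose edges are the records of $B_k$. Consider a unit eigenvector with nonzero eigenvalue on one connected component. It sums to zero, so it has an entry of size at least $(N+1)^{-1/2}$ and an entry of the opposite sign. A path of at most $N$ edges joins them. By Cauchy–Schwarz along that path, the eigenvalue is at least $1/(N(N+1))$.

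Every nonzero singular value of $L_{(k)}$ therefore has $\tau^2\ge N^3/(2N+2)\ge1$. Select all of them. There are at most $N$ in total, so $\sum\tau^{-2}\le2$. Expanding each $\varepsilon_{(k)}$ in a full basis of left singular vectors gives
$$\|\varepsilon\|^2-N=\Psi+\sum_{\text{selected}}\eta G/\tau+\sum_{\text{others}}(\eta^2-1).$$
The last sum has $\sum_k\mathrm{df}(B_k)$ terms. The terms after $\Psi$ are uncorrelated, with total second moment at most $2+2\sum_k\mathrm{df}(B_k)$. As before, $J(t)\le(38/4)(D(pS)+1)$, and (8) gives the bound. ∎

### 7.4 Proof of Theorem 4.1

**Storage and time.** An open probe is waiting for the row successor of $u$ or $u^{\downarrow}$, or for the column successor of $u$ or $u^{\to}$. A record whose successor is awaited is the latest one read in its row or column. The successor maps are injective, so at most two probes wait on any label. This gives constant work per record.

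It also shows that at most $2(R+C)$ probes would be open at any time if all were started. At the end of the file this gives $|\mathcal U|\ge N-2(R+C)\ge N/2$.

The number $Z$ actually open at a given time is binomial, with mean at most $2q(R+C)$. Apply the Chernoff bound $\Pr(Z\ge z)\le2^{-z}$, valid for $z\ge6\mathbb EZ$, and a union bound over the $N$ times. This proves the storage claim. No probe is completed with probability $(1-q)^{|\mathcal U|}\le e^{-qN/2}$.

**Means.** Let $i,i',i''$ be the rows of $u,u^{\downarrow},u^{\to\downarrow}$. The two factors of $Q_u^A$ are $a_i-a_{i'}$ and $a_i-a_{i''}$, plus errors from four distinct records. Neither $i'$ nor $i''$ equals $i$. The product has mean $\sigma_A^2(1+1\{i'=i''\})$, so $\mathbb EQ^A_u=\sigma_A^2$. The case of $Q^B_u$ is symmetric.

With $j,j'$ the columns of $u,u^{\to}$,
$$Q_u^E=(a_i-a_{i'}+e_u-e_{u^{\downarrow}})(b_j-b_{j'}+e_u-e_{u^{\to}}),\tag{9}$$
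which has mean $\sigma_E^2$.

**Sampling error.** Each factor is a sum of four independent centered variables, so its fourth moment is at most $40\mu_4$. Hence $\mathbb EQ_u^2\le40\mu_4$ for all three statistics.

Given their number $n\ge1$, the completed probes are a simple random sample from $\mathcal U$, independent of the responses. Each estimate therefore has variance at most
$$\mathrm{Var}(\bar Q)+40\mu_4\,\mathbb E(1/n\mid n\ge1),$$
where $\bar Q$ is the average over all of $\mathcal U$. Since $n$ is binomial,
$$\mathbb E(1/n\mid n\ge1)\le2\,\mathbb E\frac1{n+1}\le\frac4{qN}.$$

**The full averages.** Two values $Q^A_u$ and $Q^A_w$ are independent unless they involve a common row. Row $i$ is involved in at most $3N_{i\bullet}$ of them. Thus $\mathrm{Var}(\bar Q^A)\lesssim\mu_4\sum_iN_{i\bullet}^2/N^2$, and similarly for $\bar Q^B$.

Now sum (9) over $\mathcal U$ and split the result into four parts.

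- The products $a_ib_j$ are uncorrelated. Those arising from the cells $u,u^{\to},u^{\downarrow}$ give each observed cell a coefficient of size at most 2, and the corners add $\gamma_{ij}$. This part has variance at most $\mu_4(8N+2\Gamma)$.
- In each of the two parts linear in the errors, each error is multiplied by a signed sum of at most four effects. Each part has variance at most $16\mu_4N$.
- In the part quadratic in the errors, each term shares a record with at most nine terms. Its variance is $O(\mu_4N)$.

So $\mathrm{Var}(\bar Q^E)\lesssim\mu_4(N+\Gamma)/N^2$, and $1/N\le1/(qN)$ completes the proof. ∎

### 7.5 Upper bounds in Theorems 3.2 and 3.3

We need two standard devices for working with finitely many bits.

**Running sums.** We keep each running sum to the nearest multiple of $N^{-4}$. If one exceeds $N^4$ in size, the algorithm gives up and reports 2. Final estimates are clipped to $[1,3]$. Each sum then takes $O(\log N)$ bits.

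Every sum below has at most $N^2$ terms, so its accumulated rounding error is at most $N^{-2}$. Partial sums of unit contrasts are all bounded by $\|Y\|$, whose second moment is $O(N^5)$. In the other sums, the absolute values of the terms have total mean $O(N)$. By Markov's inequality, overflow has probability $O(N^{-3})$. These changes are absorbed in the claimed rates, all of which are at least of order $1/N$.

**One bit per response.** Let the seed supply a threshold $\zeta$ with density $f(z)=e^{-|z|}/2$. From the bit $1\{\zeta<Y\}$ we can form
$$\tilde Y=\frac{1\{\zeta<Y\}-1\{\zeta<0\}}{f(\zeta)}.$$
Direct integration gives $\mathbb E(\tilde Y\mid Y)=Y$ and $\mathbb E(\tilde Y^2\mid Y)=2(e^{|Y|}-1)$.

In a product of two differences of responses, replace each of the four appearances by such a $\tilde Y$, with independent thresholds. This takes four bits and preserves the conditional mean. On $\Theta$ and $\Theta_0$ the new product has bounded second moment, because the responses are Gaussian with bounded means and variances. Given the data, the errors in different products are independent and centered. An average of $n$ products therefore gains variance $O(1/n)$.

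In both proofs below, if $H$ or $D$ is zero then the constant estimate 2 suffices.

**Proof of Theorem 3.2.** The lower bounds are Theorem 3.1. Take $m=\lfloor S/8\rfloor$ and the greedy partition for $\mathrm{rep}$ at level $pm$. Within each block, pair each record with the previous record of its row in that block, if there is one. By (1) and (2), the number of pairs is $n\gtrsim H(pS)$.

In each pass, handle at most $m$ pairs $(u,w)$ from each block, computing the four-bit version of $(Y_u-Y_w)^2/2$. The bits are reused from block to block. The exact values have mean $\sigma_E^2$, and each error appears in at most two of them. So the average has variance $O(1/n)$.

To estimate $\sigma_A^2$, subtract this average from the sample variance of the first records of the $R$ rows. That sample variance is unbiased for $\sigma_A^2+\sigma_E^2$ and has variance $O(1/R)$. The case $R=1$ is trivial. ∎

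**Upper bound in Theorem 3.3.** Take $m\asymp S/\log N$ such that $m+1$ running sums fit in the state. Use the greedy partition for $\mathrm{df}$ at level $pm$. In block $B_k$, choose $\mathrm{df}(B_k)$ orthonormal vectors supported on $B_k$ and orthogonal to all row and column indicators.

In each pass, accumulate the inner products of $Y$ with at most $m$ of these vectors per block. At the end of the block, add their squares to a total. Over all blocks and passes, the inner products are independent $\mathcal N(0,\sigma_E^2)$ variables. Their number is $n\ge D(pm)/2\gtrsim D(pS)/\log N$. Their mean square is unbiased for $\sigma_E^2$, with variance $2\sigma_E^4/n$. ∎

### 7.6 Proof of Theorem 5.1

By (3), every panel order has $H(pS)\le\min(N,pSN/R)$. The lower bounds follow from Theorem 3.1.

**The algorithm.** The hypotheses give $N\ge4(R+C)$. Put $m=\lfloor S/300\rfloor$, which is at least $\log_2N$, and put $q=\min(1,m/(R+C))$. Run the probe algorithm with fresh randomness in each of $p'=\min(p,N)$ passes, and average the results. Use the four-bit versions of $Q^A_u$ and $Q^E_u$.

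The labels and the seed determine which probes are open and how many will be completed. So we store only eight bits per open probe and two running sums. If some pass would have more than $15m$ probes open at once, or would complete none, report 2. By Theorem 4.1 this has probability at most $N(N^{-2}+e^{-2m})\le2/N$.

The sampling and threshold errors are independent across passes given the data. By Sections 7.4 and 7.5, the mean squared error is
$$O\Big(\mathrm{Var}(\bar Q)+\frac1{p'qN}+\frac1N\Big)=O\Big(\mathrm{Var}(\bar Q)+\frac R{pSN}+\frac1N\Big).$$
In every order, $\mathrm{Var}(\bar Q^A)\lesssim1/R$. It remains to show that $\Gamma\le80N$ in at least 90 percent of panel orders.

**Counting corners.** Put $d=N/R$ and $d'=N/C$, so that $d'\ge d\ge8$. Generate a uniform panel order as follows. Permute each row independently. Give its $k$th record a uniform time in $((k-1)/d,k/d)$, and sort all records by time. Different rows are independent and each time is uniform on $(0,1)$. Two times in one row have joint density at most $d/(d-1)\le2$.

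The quantity $\Gamma$ is $|\mathcal U|$ plus the number of ordered pairs of distinct records in $\mathcal U$ with the same corner. Suppose that $u=(i,j)$ and $w=(r,s)$ both have corner $(x,y)$. Then
$$u^{\to}=(i,y),\qquad w^{\to}=(r,y),\qquad u^{\downarrow}=(x,j),\qquad w^{\downarrow}=(x,s).\tag{10}$$
Injectivity of the successor maps gives $i\ne r$ and $j\ne s$, and clearly $x\notin\{i,r\}$. Choosing $u,y,x,r,s$ in turn shows that the pattern contains at most $N(dd')^2$ such configurations.

Fix one configuration. The first two events in (10) depend only on rows $i$ and $r$, and together they have probability $d^{-2}$.

Let $\ell_1$ be the gap from the time of $u$ to the next time in column $j$ outside row $x$, or to 1 if there is none. Define $\ell_2$ in the same way for $w$ and column $s$. Given all rows except $x$, the last two events in (10) have joint probability at most $2\ell_1\ell_2\le\ell_1^2+\ell_2^2$.

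Given rows $i$ and $r$, column $j$ has at least $d'-3$ independent uniform times outside rows $i,r,x$. So the conditional probability that $\ell_1>z$ is at most $(1-z)^{d'-3}$. The conditional mean of $\ell_1^2$ is then at most $2/((d'-1)(d'-2))$, and likewise for $\ell_2^2$. Therefore
$$\mathbb E\Gamma\le N+\frac{4Nd'^2}{(d'-1)(d'-2)}\le8N.$$
Markov's inequality completes the proof. ∎
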